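# Limits of majorizer design in Momentum-Net: Sharp iteration counts for quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum-Net replaces each reconstruction subproblem by one extrapolated step with a majorization matrix. Its authors proposed sharper majorizers as a way to make it faster. This paper determines the possible gain when the data-fit is quadratic, the refining module is affine with a symmetric positive semidefinite matrix, constraints are inactive, and majorizers are diagonal or block diagonal. Any extrapolation satisfying the non-strict form of Momentum-Net's matrix inequality is allowed.

For every strongly convex problem of this type, the least number of iterations that reduces all initial errors by a fixed factor $\varepsilon$ in the energy norm is $\arccos(\varepsilon)\sqrt\kappa+O(\log\kappa)$. Here $\kappa$ is a minimax condition number, and the remainder is uniform when the refiner strength is bounded. As $\kappa\to\infty$, off-line sequences of majorizers gain nothing over the best fixed majorizer. Diagonal majorizers chosen with full knowledge of the data and the solution gain at most a factor $\sqrt{\pi/2}\approx1.25$, and this constant is sharp. We find the sharp constant for every block size. For the mean squared error under centered Gaussian initial errors, at fixed accuracy and tolerance, the largest gain for $N$ pixels instead has order $\sqrt{\log N}$.

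## 1 Introduction

Iterative neural networks solve inverse problems by alternating a learned image refiner with model-based image reconstruction (MBIR). Momentum-Net, due to Chun, Huang, Lim, and Fessler [1], makes the MBIR step inexpensive by replacing the Hessian with a diagonal majorizer, and it uses extrapolation to recover speed. Its convergence theory allows a new diagonal majorizer and a new extrapolation matrix at every iteration. The first direction for future work in [1] is to accelerate the method with sharper majorizers. We ask how far this can go.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|d|$ for the entrywise absolute value, and $\mathbf 1$ for the all-ones vector. For $M\succeq0$ and a vector or matrix $D$, put $\|D\|_M^2=\operatorname{tr}(D^TMD)$. The $N=nb$ coordinates are divided into $n$ fixed blocks of size $b$. The diagonal case is $b=1$.

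The momentum sequence of [2] is $t_0=0$, $t_i=\frac12+\sqrt{t_{i-1}^2+\frac14}$. It satisfies $t_i^2-t_i=t_{i-1}^2$. For $i\ge2$ its increments lie in $[\frac12,\frac12+\frac1{4i}]$, so
$$k+1\le 2t_k\le k+1+\tfrac12\ln k,\qquad k\ge1.\tag{1}$$

### 1.2 From Momentum-Net to a design problem

Consider the MBIR cost
$$F(x;z)=\tfrac12\|y-Ax\|_W^2+\tfrac\gamma2\|x-z\|^2,\qquad H=A^TWA+\gamma I,$$
where $W\succeq0$ is diagonal and $\gamma>0$. Let $\mathcal X\subseteq\mathbb R^N$ be closed and convex. Starting from $x_{-1}=x_0\in\mathcal X$, and writing $v_i=x_i-x_{i-1}$, Momentum-Net computes
$$\begin{aligned}
z_{i+1}&=(1-\rho)x_i+\rho\,\mathcal R_{i+1}(x_i),\\
\acute x_{i+1}&=x_i+E_{i+1}v_i,\\
x_{i+1}&=\operatorname*{argmin}_{x\in\mathcal X}\ \langle\nabla F(\acute x_{i+1};z_{i+1}),x\rangle+\tfrac12\|x-\acute x_{i+1}\|_{M_{i+1}}^2 .
\end{aligned}\tag{2}$$
The design problem is to choose the matrices $M_i$ and $E_i$ so that (2) needs as few iterations as possible.

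### 1.3 Challenges in existing designs: Adaptivity

The experiments in [1] use the separable surrogate $\operatorname{diag}(H\mathbf 1)$ [3], [4]. Fixed majorizers can also be designed numerically [5], and the best fixed diagonal preconditioner can be computed [6] or approached by online methods [7], [8].

A fixed matrix, however, need not be the right benchmark. Non-uniform surrogates accelerate computed tomography by adapting the majorizer to an estimate of the remaining error [9]. Kunstner et al. [7] show that, at a particular gradient, another preconditioner can guarantee $N$ times the progress of the best fixed one. These results leave open what adaptation can achieve over a whole run with momentum.

### 1.4 Challenges in existing analyses: Lower bounds

Oracle lower bounds [10] construct a hard Hessian that the algorithm does not know. Bounds for stationary linear iterations [11] also use specially chosen problems. Neither limits a designer who knows a *given* imaging system and changes the majorizer with the data.

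Our tools have well-known precedents:

- Optimal diagonal scaling was compared with bounds from diagonal unitary matrices by McCarthy and Strang [12].
- The constant $\pi/2$ comes from the little Grothendieck inequality, through the Gaussian rounding of Rietz and Nesterov [13], [14]. Our extremal example builds on Grothendieck's spherical example; see [15], and [16] for a matrix-valued analogue.
- The logarithmic estimate uses Gaussian maxima as in [17].
- Tracking the overlap with the initial vector through an energy budget appears in a proof of the quantum union bound [18].

To our knowledge, the iteration counts and the sharp limits on adaptation obtained below are new.

### 1.5 Contributions and organization of the paper

Under Assumptions 1–2 below, §2 finds the optimal worst-case iteration count for every problem, up to an additive logarithm (Theorem 3). It then finds the exact asymptotic value of adaptation (Theorem 4 and Corollary 5). Under the same assumptions, §3 treats Gaussian initial errors. §4 gives a weaker bound for arbitrary refiners and constraints, and examines the majorizer used in [1]. The appendices contain the proofs.

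## 2 Majorizer design: Where Momentum-Net meets Grothendieck's inequality

### 2.1 Assumptions and design classes

Let $\mathcal M$ be the set of symmetric block-diagonal matrices $M\succeq H$. For quadratic $F$, the inequality $M\succeq H$ is equivalent to the $M$-Lipschitz condition of [1].

- *Assumption 1)* For all $i\ge1$, $M_i\in\mathcal M$ and $E_{i+1}^TM_{i+1}E_{i+1}\preceq M_i$.
- *Assumption 2)* $\mathcal X=\mathbb R^N$ and $z_{i+1}=Jx_i+\bar z$, with $J$ symmetric. The matrices $B=\gamma J$ and $K=H-B$ satisfy $K\succ0$ and $0\preceq B\preceq\tau K$.

Assumption 1 relaxes Assumptions 2–3 of [1], which have $\delta^2M_i$ with $\delta<1$ on the right and also ask for $E_i\succeq0$. Our lower bounds therefore cover those choices.

The number $\tau$ measures refiner strength. If $0\preceq J\preceq qI$ with $q<1$, one may take $\tau=q/(1-q)$. The case $J=0$ is the basic MBIR problem with a fixed reference image.

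Under Assumption 2, the unique fixed point is $x_\star=K^{-1}(A^TWy+\gamma\bar z)$. We measure the error $e_i=x_i-x_\star$ in the norm $\|\cdot\|_K$.

A *design* assigns to each $e_0$ a sequence $(M_i,E_i)$ satisfying Assumption 1. It may use all problem data, including $x_\star$. We distinguish three classes:

- *Adaptive* designs have no further restriction.
- *Off-line* designs have majorizers that do not depend on $e_0$.
- *Fixed* designs have one majorizer, independent of $e_0$ and $i$.

Let $T_{\rm ad}(\varepsilon)\le T_{\rm off}(\varepsilon)\le T_{\rm fix}(\varepsilon)$ be the least $k$ for which a design in the respective class achieves $\|e_k\|_K\le\varepsilon\|e_0\|_K$ for every $e_0$.

### 2.2 Relations to previous works

**Example 1** (Momentum-Net [1]). The extrapolation matrices $m_iM_{i+1}^{-1/2}M_i^{1/2}$, with $m_i\in[0,1]$, satisfy Assumption 1. So does every restart rule for them.

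**Example 2** (Non-uniform surrogates [9]). If $H$ has nonnegative entries and $u>0$, then $M(u)=\operatorname{diag}\big((Hu)_j/u_j\big)$ belongs to $\mathcal M$, because
$$x^T(M(u)-H)x=\tfrac12\sum_{j,l}H_{jl}u_ju_l\,(x_j/u_j-x_l/u_l)^2 .$$
Updating $u$ from the iterates gives an adaptive design.

**Example 3** (Locally affine refiners). By (4) below, iterates never leave an ellipsoid $\{\|x-x_\star\|_K\le R\}$ that contains $x_0$. For such initial points, it suffices that $\mathcal X$ contains the ellipsoid and that the refiner is affine on it. The tied-weight autoencoder that motivates [1] is affine, with a symmetric positive semidefinite matrix, near any point that avoids its thresholds.

### 2.3 Complexity analysis

#### 2.3.1 Preliminaries

The two relevant condition numbers differ in the order of optimization:
$$\kappa_{\rm fix}=\min_{M\in\mathcal M}\max_{d\ne0}\frac{\|d\|_M^2}{\|d\|_K^2},\qquad
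\kappa_{\rm ad}=\max_{d\ne0}\inf_{M\in\mathcal M}\frac{\|d\|_M^2}{\|d\|_K^2}.$$
For $J=0$ and $b=1$, $\kappa_{\rm fix}$ is the optimally diagonally scaled condition number of $H$.

Let $\mathcal P$ be the compact convex set of block-diagonal $P$ with $0\preceq P\preceq H^{-1}$. Define
$$\|D\|_\diamond=\inf_{M\in\mathcal M}\|D\|_M,\qquad \|G\|_*=\max_{P\in\mathcal P}\|G\|_P .$$

**Lemma 1** (Duality). *For each $r$, these are dual norms on $\mathbb R^{N\times r}$. Under Assumption 2,*
$$\kappa_{\rm ad}=\max_{0\ne g\in\mathbb R^N}\frac{\|g\|_{K^{-1}}^2}{\|g\|_*^2},\qquad
\kappa_{\rm fix}=\max_{0\ne G\in\mathbb R^{N\times N}}\frac{\|G\|_{K^{-1}}^2}{\|G\|_*^2}.\tag{3}$$

*Proof.* See §A.1.

The next result says that the speed of the iterates is limited by the decrease in cost already achieved.

**Proposition 2** (Speed limit). *Under Assumptions 1–2,*
$$\|e_i\|_K^2+\|v_i\|_{M_i}^2\le\|e_0\|_K^2,\qquad i\ge1.\tag{4}$$
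*Suppose further that the run is random, with $\mathbb E\|e_0\|_K^2=1$ and $\mathbb E\|Ke_0\|_{M_i^{-1}}^2\le1/\kappa$ for all $i$. If $\mathbb E\|e_k\|_K^2\le\varepsilon^2$ for some $\varepsilon\in(0,1)$, then $2t_k\ge\arccos(\varepsilon)\sqrt\kappa$.*

*Proof.* See §A.2.

#### 2.3.2 Main complexity results

**Theorem 3** (Optimal iteration count for every problem). *Let Assumptions 1–2 hold and let $\varepsilon\in(0,1)$. For each of the pairs*
$$(T,\kappa)=(T_{\rm ad},\kappa_{\rm ad}),\quad(T_{\rm off},\kappa_{\rm fix}),\quad(T_{\rm fix},\kappa_{\rm fix}),$$
*we have*
$$\arccos(\varepsilon)\sqrt\kappa-\tfrac14\ln\kappa-2\ \le\ T(\varepsilon)\ \le\ \arccos(\varepsilon)\sqrt\kappa+C,$$
*where $C$ depends only on $\varepsilon$ and $\tau$.*

*Proof.* See §A.3.

The designs that prove the upper bound use $x_\star$. They show that the leading term of the lower bound is exact, but they are not practical algorithms. Designs that do not use $x_\star$ appear in §2.4.

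For $\zeta\sim\mathcal N(0,I_b)$, put
$$c_b=\frac b{\mathbb E\|\zeta\|}=\frac{b\,\Gamma(b/2)}{\sqrt2\,\Gamma((b+1)/2)} .$$
Thus $c_1=\sqrt{\pi/2}$ and $c_2=\sqrt{8/\pi}$.

**Theorem 4** (Sharp minimax gap). *Under Assumption 2,*
$$\kappa_{\rm ad}\le\kappa_{\rm fix}\le c_b^2\,\kappa_{\rm ad}.$$
*For each $b\ge1$ and $\tau\ge0$, there is a sequence of problems with $\kappa_{\rm fix}\to\infty$ and $\kappa_{\rm fix}/\kappa_{\rm ad}\to c_b^2$. For $b=1$, their system matrices can have positive entries, with $\operatorname{diag}(H\mathbf 1)$ an optimal fixed majorizer.*

*Proof.* See §A.4.

Combining Theorems 3 and 4 gives the value of adaptation.

**Corollary 5** (Largest possible acceleration). *Fix $b$, $\varepsilon\in(0,1)$, and $\tau$. Take suprema over problems of all sizes under Assumptions 1–2. Then*
$$\lim_{\kappa\to\infty}\ \sup_{\kappa_{\rm fix}\ge\kappa}\frac{T_{\rm fix}(\varepsilon)}{T_{\rm off}(\varepsilon)}=1,\qquad
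\lim_{\kappa\to\infty}\ \sup_{\kappa_{\rm fix}\ge\kappa}\frac{T_{\rm fix}(\varepsilon)}{T_{\rm ad}(\varepsilon)}=c_b .$$

In this limit, adapting diagonal majorizers saves at most a fraction $1-\sqrt{2/\pi}\approx20.2\%$ of the worst-case iterations, whatever the image size.

### 2.4 Benefits of a fixed majorizer

**Proposition 6** (Designs independent of the initial error). *Let Assumption 2 hold and let $M_i=M\in\mathcal M$ for all $i$.*

*(a) With the scalar extrapolation $E_{i+1}=\frac{t_i-1}{t_{i+1}}I$, $i\ge1$, every $u\in\mathbb R^N$ satisfies*
$$\|e_\ell\|_K^2\le\|u\|_K^2+\frac{\|e_0-u\|_M^2+\tau\ell\,(\|e_0\|_K+\|u\|_K)^2}{t_\ell^2}.\tag{5}$$

*(b) If $J=0$ and $M\preceq\kappa K$, there are extrapolation matrices satisfying Assumption 1, depending only on $H$ and $M$, that reduce every error by the factor $\varepsilon$ in $\lceil\arccos(\varepsilon)\sqrt\kappa\rceil$ iterations.*

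*Proof.* See §A.5.

Part (a) extends the analysis of [2] to include the refiner. Its momentum schedule is the one used in [1], with $\delta=1$. Taking $u=0$ and the best fixed majorizer, it halves the error within $4\sqrt{\kappa_{\rm fix}}+16\tau$ iterations. For $b=1$ and fixed $\tau$, this is asymptotically within a factor $4.8$ of $T_{\rm ad}(1/2)$. Part (b) attains the optimal leading term for fixed designs, using matrices that may be dense.

## 3 Gaussian initial errors

A design with little worst-case advantage may still help on typical data. For Gaussian errors this advantage can be unbounded, but it grows very slowly. Designs in this section are Borel functions of $e_0$.

**Theorem 7** (Average-case acceleration). *Let Assumptions 1–2 hold, and let $\varepsilon\in(0,1)$.*

*(a) Let $e_0$ be centered Gaussian, with any covariance such that $\mathbb E\|e_0\|_K^2=1$. Suppose an adaptive design achieves $\mathbb E\|e_k\|_K^2\le\varepsilon^2$. Then there is one deterministic $M\in\mathcal M$ for which the method of Proposition 6(a) has errors $\tilde e_\ell$ satisfying*
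$$\mathbb E\|\tilde e_\ell\|_K^2\le\varepsilon^2+\frac{(8b+16\ln n)\,k^2}{\ell^2}+\frac{16\tau}\ell,\qquad \ell\ge1 .$$

*(b) Let $b=1$. For arbitrarily large $N$, there are a problem with $J=0$ and a centered Gaussian $e_0$ such that an adaptive design achieves $\|e_1\|_K\le\varepsilon\|e_0\|_K$ almost surely. For each fixed $\varepsilon'\in(0,1)$, every off-line design for this problem needs $\Omega(\sqrt{\ln N})$ iterations to achieve $\mathbb E\|e_k\|_K^2\le\varepsilon'^2\,\mathbb E\|e_0\|_K^2$. The implied constant depends only on $\varepsilon$ and $\varepsilon'$.*

*Proof.* See §A.6.

Thus, for diagonal majorizers, fixed $\tau$, and any fixed additive tolerance, $O(k\sqrt{\log N})$ ordinary iterations match $k$ adaptive ones. The factor $\sqrt{\log N}$ cannot be reduced.

## 4 Arbitrary refiners and nonnegative imaging systems

Trained refiners need not satisfy Assumption 2. The block-coordinate condition of [1] still limits how quickly the image can change.

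**Proposition 8** (Arbitrary refiners and constraints). *Let Assumption 1 hold. Suppose that*
$$\|z_{i+1}-x_i\|^2\le\|z_i-x_i\|^2+\Delta_{i+1},\qquad i\ge1,$$
*with summable $\Delta_i\ge0$. Then*
$$\|x_k-x_0\|_\diamond^2\le k^2\Big(2F(x_0;z_1)+\gamma\sum_{i\ge2}\Delta_i\Big).$$
*If $b=1$ and $A$ has nonnegative entries, then $\|d\|_\diamond^2=\|A|d|\|_W^2+\gamma\|d\|^2$.*

*Proof.* See §A.7.

A correction $d$ with oscillating signs can therefore require many iterations even when $Ad$ is small.

For undersampled systems, we can also assess the majorizer used in [1].

**Corollary 9** (The standard separable surrogate). *Let Assumption 2 hold with $b=1$ and $J\preceq qI$, $q<1$. Let $A$ be nonnegative with $m<N$ rows, and suppose that $\omega=A^TWA\mathbf 1$ has positive entries. Let $\kappa_0$ be the least number with $\operatorname{diag}(H\mathbf 1)\preceq\kappa_0K$. Then*
$$\sqrt{\frac{\kappa_0}{\kappa_{\rm ad}}}\le\frac{\omega_{\max}/\omega_{\min}}{\sqrt{(1-q)(1-m/N)}} .$$

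*Proof.* See §A.7.

The light-field experiment in [1] has $m/N=5/81$. In the idealized case of constant $\omega$ and $J=0$, the right side is below $1.033$.

## 5 Conclusions

Under Assumptions 1–2, the best worst-case speed of Momentum-Net is determined to leading order by one condition number. Off-line variation of the majorizer does not improve that number. Full adaptation reduces the iteration count by at most the sharp asymptotic factor $c_b$, which is $\sqrt{\pi/2}$ for diagonal matrices. On Gaussian errors, the largest gain for diagonal matrices has order $\sqrt{\log N}$.

Larger worst-case gains must come from outside this setting. Possibilities include majorizers with a different structure, backtracking matrices that do not majorize $H$ globally, and extrapolation that violates Assumption 1. Sharp counts for nonsymmetric refiners, and for scalar extrapolation alone, are not determined here.

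# Appendices

## A.1 Proof of Lemma 1

The function $\|\cdot\|_*$ is a maximum of seminorms. Since $I/\|H\|\in\mathcal P$, it is a norm. The square of its dual norm at $D$ is
$$\sup_G\min_{P\in\mathcal P}\{2\operatorname{tr}G^TD-\|G\|_P^2\}=\min_{P\in\mathcal P}\sup_G\{2\operatorname{tr}G^TD-\|G\|_P^2\}.$$
The equality is Sion's minimax theorem: the expression is continuous, concave in $G$, and affine in $P$, and $\mathcal P$ is compact and convex.

The invertible elements of $\mathcal P$ are exactly the matrices $M^{-1}$ with $M\in\mathcal M$. For these, the inner supremum is $\|D\|_M^2$. Replacing a singular $P$ by $(1-s)P+sI/\|H\|$ increases the supremum by at most the factor $(1-s)^{-1}$. Letting $s\downarrow0$ identifies the dual norm as $\|\cdot\|_\diamond$.

The inequality $\|\cdot\|_\diamond^2\le\kappa\|\cdot\|_K^2$ on vectors is equivalent to its dual, $\|\cdot\|_{K^{-1}}^2\le\kappa\|\cdot\|_*^2$. This gives the first formula in (3).

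For the second, let $Y\succeq0$ range over matrices with $\operatorname{tr}(K^{-1}Y)=1$. Since $M\preceq\kappa K$ is equivalent to $M^{-1}\succeq K^{-1}/\kappa$,
$$1/\kappa_{\rm fix}=\max_{P\in\mathcal P}\min_Y\operatorname{tr}(PY)=\min_Y\max_{P\in\mathcal P}\operatorname{tr}(PY).$$
The first maximum is positive, so it is attained at an invertible $P$. Writing $Y=GG^T$ completes the proof. ∎

## A.2 Proof of Proposition 2

We first recall a standard inequality [2]. The update (2) minimizes over $\mathcal X$ the function
$$F(x;z_{i+1})+\tfrac12\|x-\acute x_{i+1}\|_{M_{i+1}-H}^2,$$
whose Hessian is $M_{i+1}$. Hence, for every $u\in\mathcal X$,
$$2F(x_{i+1};z_{i+1})+\|u-x_{i+1}\|_{M_{i+1}}^2\le2F(u;z_{i+1})+\|u-\acute x_{i+1}\|_{M_{i+1}}^2.\tag{A.1}$$
Under Assumption 2, comparison of gradients gives
$$2F(x_\star+e;z_{i+1})=\|e\|_K^2+\|e-e_i\|_B^2+\text{const},\tag{A.2}$$
where the constant does not depend on $e$.

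Take $u=x_i$ in (A.1) and use $\|E_{i+1}v_i\|_{M_{i+1}}\le\|v_i\|_{M_i}$. It follows that $\|e_i\|_K^2+\|v_i\|_{M_i}^2$ is nonincreasing. Since $v_0=0$, this proves (4).

Define $\phi_i\in[0,\pi]$ by $\cos\phi_i=\mathbb E\,e_0^TKe_i$, so that $\phi_0=0$. By Cauchy–Schwarz and (4),
$$\cos^2\phi_i\le\mathbb E\|e_i\|_K^2\le1,\qquad\mathbb E\|v_i\|_{M_i}^2\le\sin^2\phi_i .$$
A second application of Cauchy–Schwarz gives
$$\cos\phi_{i-1}-\cos\phi_i=-\mathbb E\,(Ke_0)^Tv_i\le\kappa^{-1/2}\sin\phi_i.\tag{A.3}$$

We prove $\phi_i\le2t_i/\sqrt\kappa$ by induction. Only the case $\phi_i>\phi_{i-1}$ needs an argument. In that case (A.3) forces $\sin\phi_i>0$. Concavity of the sine on $[0,\pi]$ gives
$$\cos\phi_{i-1}-\cos\phi_i=\int_{\phi_{i-1}}^{\phi_i}\sin\phi\,d\phi\ge\frac{\sin\phi_i}{2\phi_i}(\phi_i^2-\phi_{i-1}^2).$$
Thus $a=\phi_i\sqrt\kappa/2$ satisfies $a^2-a\le t_{i-1}^2$, and so $a\le t_i$.

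Finally, $\mathbb E\|e_k\|_K^2\le\varepsilon^2$ implies $\phi_k\ge\arccos\varepsilon$. ∎

## A.3 Proof of Theorem 3

### A.3.1 Lower bounds

For adaptive designs, take a maximizer $g$ in (3) with $\|g\|_{K^{-1}}=1$, and set $e_0=K^{-1}g$. Every $M\in\mathcal M$ satisfies $\|g\|_{M^{-1}}^2\le1/\kappa_{\rm ad}$.

For off-line designs, take a maximizer $G$ in (3) with $\|G\|_{K^{-1}}=1$. Let $g$ be $\sqrt N$ times a uniformly chosen column of $G$, and set $e_0=K^{-1}g$. Then $\mathbb E\|e_0\|_K^2=1$. The majorizers are deterministic, so
$$\mathbb E\|g\|_{M_i^{-1}}^2=\|G\|_{M_i^{-1}}^2\le1/\kappa_{\rm fix}.$$

In both cases, Proposition 2 and (1) yield $T+1+\frac12\ln T\ge\arccos(\varepsilon)\sqrt\kappa$. If $T\le\frac\pi2\sqrt\kappa$, this implies the stated bound. Otherwise the bound is immediate. Fixed designs are a special case of off-line designs.

### A.3.2 Upper bounds

It suffices to treat fixed and adaptive designs. Put $h=(\kappa+1)^{-1/2}$. For each $u$, there is an $M\in\mathcal M$ with
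$$h\|u\|_M\le\|u\|_K.\tag{A.4}$$
When $\kappa=\kappa_{\rm fix}$, one matrix works for all $u$, and we always use that matrix.

A step without extrapolation, using (A.4) at $u=e_i$, gives $e_{i+1}=e_i-M^{-1}Ke_i$. Since $K\preceq M$ and $\|e_i\|_K^2\le\|Ke_i\|_{M^{-1}}\|e_i\|_M$,
$$\|e_{i+1}\|_K^2\le\|e_i\|_K^2-\|Ke_i\|_{M^{-1}}^2\le(1-h^2)\|e_i\|_K^2.\tag{A.5}$$
This proves the theorem when $h$ is bounded below. We may therefore assume that $h$ is small in terms of $\varepsilon$ and $\tau$. All constants below depend only on these two numbers.

*A scalar trajectory.* Set
$$\theta=h\Big(1-\frac{2\tau h}\varepsilon\Big),\qquad p_i=\cos\big((i-\tfrac12)\theta\big),\qquad \beta_i=p_i-p_{i+1}.$$
Choose $C_1$ so that
$$p_0^{-1}(1+4\tau h^2/\varepsilon^2)^{j/2}\le1+C_1h\quad\text{for all } j\le\pi/h .$$
Let $k$ be the first index with $p_k\le\varepsilon/(1+C_1h)$. Then
$$k=\arccos(\varepsilon)/h+O(1)=\arccos(\varepsilon)\sqrt\kappa+O(1).$$
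For small $h$, we have $k\le\pi/h$ and $p_i\ge\varepsilon/2$ for $i\le k$. Also $\beta_0=0$, and for $i<k$,
$$0\le\beta_i\le h,\qquad\beta_{i+1}=\beta_i+4\sin^2(\theta/2)\,p_{i+1}\le\beta_i+\theta^2p_{i+1}.\tag{A.6}$$

*The design.* Write $e_i=p_iu_i$. Choose $M_1$ to satisfy (A.4) at $u_0$. For $i\ge1$, keep $M_{i+1}=M_i$ if it satisfies (A.4) at $u_i$. Otherwise choose any majorizer that does. In either case,
$$\|u_i\|_{M_{i+1}}\le\|u_i\|_{M_i}.\tag{A.7}$$
Direct the extrapolation toward the solution by prescribing
$$\acute x_{i+1}-x_i=w_i:=-\beta_iu_i .$$
We verify below that Assumption 1 permits this choice.

By (A.2), the update is
$$u_{i+1}=(I-M_{i+1}^{-1}K_i)u_i,\qquad K_i=K-\frac{\beta_i}{p_{i+1}}B .$$
Here $(1-2\tau h/\varepsilon)K\preceq K_i\preceq M_{i+1}$. Together with (A.4), this gives
$$\|u_{i+1}\|_{M_{i+1}}\le\|u_i\|_{M_{i+1}},\qquad\|u_i\|_{K_i}^2\ge\theta^2\|u_i\|_{M_{i+1}}^2.\tag{A.8}$$

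*Admissibility.* We have $w_0=0$, as required by $v_0=0$. Next,
$$v_{i+1}=-\beta_iu_i-p_{i+1}M_{i+1}^{-1}K_iu_i.$$
Taking the $M_{i+1}$-inner product with $-u_i$ and using (A.6) and (A.8), we obtain
$$\|u_i\|_{M_{i+1}}\|v_{i+1}\|_{M_{i+1}}\ge\beta_i\|u_i\|_{M_{i+1}}^2+p_{i+1}\|u_i\|_{K_i}^2\ge\beta_{i+1}\|u_i\|_{M_{i+1}}^2 .$$
With (A.7) and (A.8), this shows that $\|w_i\|_{M_{i+1}}\le\|v_i\|_{M_i}$ for $1\le i<k$. Define
$$E_{i+1}=\frac{w_iv_i^TM_i}{\|v_i\|_{M_i}^2},$$
or $E_{i+1}=0$ if $v_i=0$. Then $E_{i+1}v_i=w_i$, and Cauchy–Schwarz gives $E_{i+1}^TM_{i+1}E_{i+1}\preceq M_i$.

*Accuracy.* Apply (A.1) and (A.2) with $u=\acute x_{i+1}$, and divide by $p_{i+1}^2$. This yields
$$\|u_{i+1}\|_K^2\le\|u_i\|_K^2+\frac{\beta_i^2}{p_{i+1}^2}\|u_i\|_B^2\le\Big(1+\frac{4\tau h^2}{\varepsilon^2}\Big)\|u_i\|_K^2 .$$
Therefore $\|e_k\|_K\le p_k(1+C_1h)\|e_0\|_K\le\varepsilon\|e_0\|_K$. ∎

## A.4 Proof of Theorem 4

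### A.4.1 The inequalities

The bound $\kappa_{\rm ad}\le\kappa_{\rm fix}$ follows from the definitions.

Let $G\in\mathbb R^{N\times N}$. Factor its $j$th block row as $C_jQ_j$, where $C_j$ is $b\times b$ and $Q_jQ_j^T=I_b$. For $P\in\mathcal P$ with blocks $P_j$, and for any vectors $\eta_j\in\mathbb R^b$,
$$\sum_j\|C_j\eta_j\|_{P_j}^2\le\max_j\|\eta_j\|^2\sum_j\operatorname{tr}(C_j^TP_jC_j)=\max_j\|\eta_j\|^2\,\|G\|_P^2.\tag{A.9}$$

Draw $\xi\sim\mathcal N(0,I_N)$, and let $g$ have blocks $C_jQ_j\xi/\|Q_j\xi\|$. By (A.9), $\|g\|_*\le\|G\|_*$ almost surely.

Rotation invariance gives $\mathbb E[\zeta\zeta^T/\|\zeta\|]=I_b/c_b$. The component of $\xi$ in $\ker Q_j$ is independent of $Q_j\xi$. Hence $\mathbb E[g\xi^T]=G/c_b$, and
$$0\preceq\mathbb E\,(g-G\xi/c_b)(g-G\xi/c_b)^T=\mathbb E\,gg^T-GG^T/c_b^2 .$$
Some realization therefore satisfies both $\|g\|_*\le\|G\|_*$ and $\|g\|_{K^{-1}}^2\ge\|G\|_{K^{-1}}^2/c_b^2$. Now apply (3).

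### A.4.2 Sharpness

Fix $\alpha>1/c_b$. Define the continuous function $\Phi(w)=ww^T/\|w\|$, with $\Phi(0)=0$.

*A finite family of matrices.* Let $V$ be $\sqrt\nu$ times the first $b$ rows of a uniformly random $\nu\times\nu$ orthogonal matrix. For a unit vector $v$, the law of $Vv$ is rotation invariant and does not depend on $v$. It has second moment $b$ and converges to $\mathcal N(0,I_b)$ as $\nu\to\infty$. Thus, for a sufficiently large $\nu$,
$$\mathbb E\,\Phi(Vv)=\frac{\mathbb E\|Vv\|}b\,I_b\prec\alpha I_b .$$
The uniform law of large numbers on the compact unit sphere gives a finite sample $V_1,\dots,V_n$ with
$$\frac1n\sum_j\Phi(V_jv)\prec\alpha I_b\quad\text{for all unit }v.\tag{A.10}$$
Replace this list by all products $V_jS$, where $S$ is a signed permutation matrix, and call its length $n$ again. This preserves (A.10), and now
$$\sum_jV_j=0,\qquad\frac1n\sum_jV_j^TV_j=bI_\nu,\qquad V_jV_j^T=\nu I_b .$$
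Consequently, the maps
$$U_+u=\frac{(u,\dots,u)}{\sqrt n},\qquad U_-v=\frac{(V_1v,\dots,V_nv)}{\sqrt N}$$
are isometries into $\mathbb R^N$ with orthogonal ranges. Let $\Pi_\pm=U_\pm U_\pm^T$ and $\Pi_0=I-\Pi_+-\Pi_-$.

*The problem.* For $L>1$ and $q=\tau/(1+\tau)$, take
$$H=L\Pi_++\Pi_0+L^{-1}\Pi_-,\quad\gamma=L^{-1},\quad W=I,\quad A=(H-\gamma I)^{1/2},\quad J=qI .$$
Assumption 2 holds. Moreover, $K\succeq(1-q)H$, with equality on the range of $\Pi_-$.

*Fixed majorizers.* The diagonal blocks of both $\Pi_+/b$ and $\Pi_-/\nu$ equal $I_b/N$. If $M\in\mathcal M$ and $M\preceq\kappa K$, then
$$L\le\frac{\operatorname{tr}(M\Pi_+)}b=\frac{\operatorname{tr}(M\Pi_-)}\nu\le\frac{\kappa(1-q)}L .$$
Hence $\kappa_{\rm fix}=L^2/(1-q)$, attained by $M=LI$.

*Adaptive majorizers.* Fix a unit vector $v$ and put $w_j=V_jv$. By (A.10), the matrices $P_j=\Phi(w_j)/\alpha+\sigma I_b$ satisfy $\frac1n\sum_jP_j\preceq I_b$ for small $\sigma>0$. Let $M'$ be block diagonal with blocks $P_j^{-1}$. Then $U_+^TM'^{-1}U_+\preceq I_b$, which is equivalent to $M'\succeq\Pi_+$. Therefore $I+LM'\in\mathcal M$.

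We have $w_j^TP_j^{-1}w_j\le\alpha\|w_j\|$. Taking the trace in (A.10) gives
$$\|U_-v\|_{M'}^2\le\frac\alpha N\sum_j\|w_j\|\le\alpha^2 .$$
It follows that $\|d\|_\diamond^2\le(L+\alpha^2L^2)\|d\|_H^2$ on the range of $\Pi_-$. On its orthogonal complement, the choice $M=LI$ gives $\|d\|_\diamond^2\le L\|d\|_H^2$.

These two subspaces are $H$-orthogonal. The triangle inequality for $\|\cdot\|_\diamond$ and Cauchy–Schwarz now yield
$$\kappa_{\rm ad}\le\frac{2L+\alpha^2L^2}{1-q}.$$
Let $L\to\infty$ and then $\alpha\downarrow1/c_b$.

When $b=1$, we have $\Pi_+=\mathbf 1\mathbf 1^T/N$. Thus $A$ has positive entries for large $L$, and $\operatorname{diag}(H\mathbf 1)=LI$. ∎

## A.5 Proof of Proposition 6

(a) Put $r_i=e_i+(t_i-1)v_i-u$ and $a_i=\|e_i\|_K^2-\|u\|_K^2$. Apply (A.1) and (A.2) at the point whose error is $e_i+(u-e_i)/t_{i+1}$. Use convexity of $\|\cdot\|_K^2$ and multiply by $t_{i+1}^2$. This gives
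$$t_{i+1}^2a_{i+1}+\|r_{i+1}\|_M^2\le t_i^2a_i+\|r_i\|_M^2+\|u-e_i\|_B^2 .$$
By (4), the last term is at most $\tau(\|u\|_K+\|e_0\|_K)^2$. Summing over $i<\ell$, with $t_0=0$ and $r_0=e_0-u$, proves (5).

(b) Use an $M$-orthonormal eigenbasis of $M^{-1}H$. Any matrix that is diagonal in this basis, with entries in $[0,1]$, is an admissible extrapolation.

Consider an eigenvalue $\sin^2\vartheta$, where $\kappa^{-1/2}\le\vartheta\le\pi/2$. Its error component is multiplied by factors satisfying
$$p_{i+1}=\cos^2\vartheta\,\big(p_i+m_i(p_i-p_{i-1})\big),\qquad p_{-1}=p_0=1 .$$
Take $m_i=1$ while $(i+1)\vartheta<\pi/2$. Then $p_i=\cos^i\vartheta\cos(i\vartheta)$.

At the first $i$ with $(i+1)\vartheta\ge\pi/2$, the choice $m_i=1$ gives $p_{i+1}\le0$, while $m_i=0$ gives $p_{i+1}\ge0$. Choose $m_i\in[0,1]$ so that $p_{i+1}=0$, and use zero momentum afterwards. Every component then satisfies
$$0\le p_k\le\cos\big(\min\{k/\sqrt\kappa,\pi/2\}\big),$$
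which proves the claim. ∎

## A.6 Proof of Theorem 7

(a) Realize $e_0$ as a linear function of $\xi\sim\mathcal N(0,I_N)$. Put $w=e_k-e_0$ and $D=\mathbb E[w\xi^T]$. By the triangle inequality and (4),
$$\|w\|_\diamond\le\sum_{i=1}^k\|v_i\|_{M_i}\le k\|e_0\|_K .$$

For any $G$, inequality (A.9) gives $\|G\xi\|_*^2\le\|G\|_*^2\max_j\|Q_j\xi\|^2$. Since $\mathbb E\exp(\|Q_j\xi\|^2/4)=2^{b/2}$, Jensen's inequality gives
$$\mathbb E\max_j\|Q_j\xi\|^2\le\Lambda:=4\ln n+2b\ln2 .$$
Therefore
$$\operatorname{tr}(G^TD)=\mathbb E\,(G\xi)^Tw\le k\sqrt\Lambda\,\|G\|_* .$$
Lemma 1 implies $\|D\|_\diamond^2\le\Lambda k^2$. As $\ln2<1$, some deterministic $M\in\mathcal M$ satisfies
$$\mathbb E\|D\xi\|_M^2=\|D\|_M^2\le(4\ln n+2b)k^2 .$$

The vector $u=e_0+D\xi$ is the orthogonal projection of $e_k$ onto the linear functions of $\xi$. Hence $\mathbb E\|u\|_K^2\le\varepsilon^2$. Apply (5) with this $u$, take expectations, and use $t_\ell\ge\ell/2$.

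(b) The usual volume bound gives an $\varepsilon/2$-net $a_1,\dots,a_N$ of the unit sphere of $\mathbb R^\nu$, closed under negation, with $\nu\le N\le2(1+4/\varepsilon)^\nu$. Put $A_0=[a_1,\dots,a_N]$ and
$$A=\begin{bmatrix}A_0\\ \mathbf 1^T\end{bmatrix},\quad y=\begin{bmatrix}\eta\\0\end{bmatrix},\quad\eta\sim\mathcal N(0,I_\nu),\quad W=I,\quad\gamma=\varepsilon^2/4 .$$
Take $J=0$ and $\bar z=x_0=0$. Then $K=H$ and $g:=He_0=-A_0^T\eta$. Since $H\succeq A_0^TA_0$, we have $\|e_0\|_H^2\le\|\eta\|^2$.

*Adaptive design.* Choose a net point $a_j$ nearest to $\eta/\|\eta\|$, and let $a_{j'}=-a_j$. Then $(a_j^T\eta)^2\ge(1-\varepsilon^2/4)\|\eta\|^2$.

The principal submatrix of $H$ on $\{j,j'\}$ is $(2+\gamma)I_2$. Let $P$ be diagonal, with entries $1/(2+\gamma)$ at these two positions and zero elsewhere. Then $P^{1/2}HP^{1/2}\preceq I$, so $P\in\mathcal P$. Also $\|g\|_P^2\ge(1-\varepsilon^2/2)\|\eta\|^2$. Define $M_1\in\mathcal M$ by
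$$M_1^{-1}=(1-\varepsilon^2/2)P+(\varepsilon^2/2)\,I/\|H\| .$$
The first inequality in (A.5) gives
$$0\le\|e_1\|_H^2\le\|e_0\|_H^2-(1-\varepsilon^2)\|\eta\|^2\le\varepsilon^2\|e_0\|_H^2 .$$
In particular, $\mathbb E\|e_0\|_H^2\ge(1-\varepsilon^2)\nu$.

*Off-line designs.* Every diagonal $M\succeq H\succeq\mathbf 1\mathbf 1^T$ satisfies $\operatorname{tr}M^{-1}=\mathbf 1^TM^{-1}\mathbf 1\le1$. Each coordinate of $g$ has variance one, so $\mathbb E\|g\|_{M^{-1}}^2\le1$ for deterministic $M$. After normalization, Proposition 2 gives
$$2t_k\ge\arccos(\varepsilon')\sqrt{(1-\varepsilon^2)\nu}.$$
The result follows from (1) and $\nu\ge\ln(N/2)/\ln(1+4/\varepsilon)$. ∎

## A.7 Proofs of Proposition 8 and Corollary 9

*Proposition 8.* Inequality (A.1) does not use Assumption 2. Apply it with $u=x_i$, and consider
$$S_i=2F(x_i;z_i)+\|v_i\|_{M_i}^2 .$$
We obtain $S_1\le2F(x_0;z_1)$ and $S_{i+1}\le S_i+\gamma\Delta_{i+1}$. Since $F\ge0$, we have $\|v_i\|_\diamond^2\le S_i$. The triangle inequality proves the first claim.

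For diagonal $M\succeq H$, we have $d^TMd=|d|^TM|d|\ge|d|^TH|d|$. Conversely, if $H$ is nonnegative, Example 2 with $u=|d|+\sigma\mathbf 1$ gives $d^TM(u)d\le u^THu$. Letting $\sigma\downarrow0$ proves $\|d\|_\diamond^2=|d|^TH|d|$. ∎

*Corollary 9.* Let $d$ be a vertex of the polytope $\{d:Ad=0,\ \|d\|_\infty\le1\}$. At least $N-m$ of its coordinates equal $\pm1$. Hence $\|d\|_1\ge N-m$. Also $\|d\|_1\ge\|d\|^2$ and $\|d\|_K^2\le\gamma\|d\|^2$.

Put $\sigma=(1-m/N)(\omega_{\min}/\omega_{\max})^2\le1$. Cauchy–Schwarz gives
$$\|A|d|\|_W^2\ge\frac{(\omega^T|d|)^2}{\mathbf 1^T\omega}\ge\frac{\omega_{\min}^2\|d\|_1^2}{N\omega_{\max}}\ge\sigma\,\omega_{\max}\|d\|^2 .$$
By the formula for $\|d\|_\diamond$ in Proposition 8,
$$\kappa_{\rm ad}\ge1+\sigma\omega_{\max}/\gamma\ge\sigma(1+\omega_{\max}/\gamma).$$
On the other hand, $K\succeq\gamma(1-q)I$ gives $\kappa_0\le(1+\omega_{\max}/\gamma)/(1-q)$. Dividing the two bounds proves the corollary. ∎
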